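# Mirror Descent Without Early Stopping for Noisy Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for hypentropy mirror descent in sparse phase retrieval end at a stopping time. We study the algorithm when it is never stopped. Run on the amplitude loss from a one-coordinate initialization, it converges to a point that fits all $m$ noisy magnitudes exactly. We prove that this point nevertheless estimates a $k$-sparse signal in $\mathbb R^n$ at the minimax rate $\sigma\sqrt{k\log n/m}$, for every mirror map parameter $\beta=n^{-1-\gamma}$ with $0<\gamma<1$. The algorithm uses no penalty, thresholding or stopping rule, and knows neither $k$ nor $\sigma$. The non-zero entries of the signal may be arbitrarily small. The result holds for noise below a constant level and $k^3\operatorname{polylog}n\le m\le n^c$. The range of $\gamma$ is sharp at both ends: for $\gamma>1$ the final error is at least of order $\sigma/\log n$, and for $\gamma<0$ the algorithm stays next to its initial point.

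## 1 Introduction

Mirror descent [12] can promote structure through its geometry alone. With the hypentropy mirror map [10], it is equivalent to gradient flow under the Hadamard parametrization. It favors sparse vectors when its parameter $\beta$ is small [16, 20].

Sparse phase retrieval asks for a sparse vector given the magnitudes of linear measurements. Most methods impose sparsity explicitly, for example by thresholding [7, 19]. Wu and Rebeschini [21] showed that mirror descent can do without this. From about $k^2$ noiseless measurements and with $\beta\lesssim n^{-4}$, it approaches any $k$-sparse unit vector whose non-zero entries are at least of order $k^{-1/2}$. They later obtained a nearly minimax rate under noise, with $\beta\lesssim n^{-3}$ and a stopping time that depends on $k$ and the noise level [23]. Both analyses keep the off-support coordinates negligible and say nothing after the stopping time. Both recommend taking $\beta$ very small.

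This leaves open where the algorithm ends up, and how that depends on $\beta$. When $m<n$, it can go on to fit the noise exactly.

In linear regression, fitting the noise can be harmless [2]. For sparse signals, the minimum $\ell_1$-norm interpolator converges only logarithmically [8, 18]. Rates near the minimax rate are attained by minimum $\ell_q$-norm interpolators with $q$ slightly above one [9] (see also [1]), and by a Hadamard parametrization with an added linear term [26]. In phase retrieval, the interpolators form a union of exponentially many affine spaces, one for each choice of signs. The one of least Euclidean norm is consistent under the covariance conditions of [2], but it is not known to be efficiently computable [25]. Those conditions also exclude isotropic designs.

### 1.1 Our contributions

We follow continuous-time mirror descent on the amplitude loss from its initialization to $t=\infty$. This non-smooth loss was left open in [21]. For a unit signal $x^\star$ we find three regimes.

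| Mirror map parameter | Error at $t=\infty$ |
|---|---|
| $\beta\ge n^{-1+\gamma_0}$ | that of the initial point, up to $o(1)$ |
| $n^{-2+\gamma_0}\le\beta\le n^{-1-\gamma_0}$ | $O(\sigma\sqrt{k\log n/m})$, the minimax rate |
| $\beta\le n^{-2-\gamma_0}$ | $\Omega(\sigma/\log n)$ |

Here $\gamma_0>0$ is an arbitrarily small constant. A stopping rule is thus needed for the values of $\beta$ used in [21, 23], and unnecessary for the data-independent choice $\beta=n^{-3/2}$. We know of no earlier minimax-optimal interpolator for phase retrieval.

The proof has two main ingredients. First, the many tiny coordinates together absorb the residual and penalize the remaining coordinates. This is a form of the self-induced regularization known from linear models [2, 3]. For the hypentropy map, we show that the penalty adjusts itself to the noise level.

Second, we control which of the affine spaces the algorithm selects. The tiny coordinates can lock in a wrong sign permanently, so the limit depends on the whole trajectory. We show that lasting sign errors are confined to a small set that is determined before the algorithm starts to fit the noise.

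## 2 Preliminaries

We write $\odot$ for the entrywise product and apply scalar functions to vectors entrywise. Let $\operatorname{dist}(x,x^\star)=\min_\pm\|x\pm x^\star\|_2$.

### 2.1 Mirror descent

For a mirror map $\Phi$ and a smooth objective $F$, continuous-time mirror descent is the flow $\frac{d}{dt}\nabla\Phi(X(t))=-\nabla F(X(t))$. The hypentropy map is
$$\Phi(x)=\sum_{i=1}^n\Big(x_i\operatorname{arcsinh}(x_i/\beta)-\sqrt{x_i^2+\beta^2}\Big).$$
We write $\theta=\nabla\Phi(X)$, so that $X=\beta\sinh\theta$.

### 2.2 Sparse phase retrieval

The signal $x^\star\in\mathbb R^n$ is a unit vector supported on a set $S$ of size $k$. We observe $m$ i.i.d. pairs $(A_j,b_j)$. Here $A_j\sim\mathcal N(0,I_n)$, and the noisy magnitude $b_j\ge0$ is conditionally independent of $A_j$ given $v_j=A_j^Tx^\star$. The matrix $A$ has rows $A_j^T$ and columns $a_i$. Let $\varepsilon_j=b_j-|v_j|$ and $\sigma^2=\mathbb E\varepsilon_j^2$.

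**Assumption 1.** For some $\nu>0$ and all $y>0$,
$$\mathbb E[\varepsilon_j|v_j|]=0,\qquad \mathbb Ee^{\varepsilon_j^2/\nu^2}\le2,\qquad \mathbb E\big[|\varepsilon_j|\,\big|\,v_j\big]\le\nu(1+|v_j|),\qquad \mathbb P(0<b_j\le y)\le2y.$$

In particular $\sigma\le\nu$. The first condition only fixes the units of $b$. Changing units multiplies $b$, $x^\star$ and $\beta$ by a common factor and rescales time. Some such normalization is to be expected, since interpolators are generally biased in non-linear models [14].

Two standard models satisfy Assumption 1, for small $\varsigma$, after $b$ is divided by the constant $\mathbb E[b_j|v_j|]$, which is close to one.

- For $b_j=|v_j+e_j|$ with independent $e_j\sim\mathcal N(0,\varsigma^2)$, we can take $\nu=O(\varsigma)$.
- For $b_j=\sqrt{\max\{v_j^2+e_j,0\}}$ with independent $e_j$ of sub-exponential norm $\varsigma$, we can take $\nu=O(\sqrt\varsigma)$. This is the intensity noise of [7, 23].

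Indeed, $|b_j-|v_j||$ is at most $|e_j|$ in the first model and $\sqrt{|e_j|}$ in the second. Given $e_j$, the event $0<b_j\le y$ confines $v_j$ to a set of length at most $2y$.

## 3 The algorithm

We use the amplitude loss
$$F(x)=\frac1{2m}\sum_{j=1}^m\big(|A_j^Tx|-b_j\big)^2 .$$
As in [21, 22], the initial point has one non-zero coordinate:
$$R_i=\frac1m\sum_{j=1}^mb_j|A_{ji}|,\qquad i_0\in\arg\max_iR_i,\qquad X_i(0)=R_{i_0}\mathbf 1\{i=i_0\}.$$
A *trajectory* is a locally Lipschitz curve that starts at $X(0)$ and satisfies, for almost every $t$,
$$\dot\theta=-G,\qquad G=\tfrac1mA^T(AX-s\odot b).\tag{1}$$
Here $s(t)\in\{\pm1\}^m$ is measurable and $s_j(t)A_j^TX(t)\ge0$. Either sign is allowed at a kink, and our results hold for every trajectory. Integrating (1) gives
$$\theta(t)=\theta(0)+A^T\lambda(t),\qquad \dot\lambda=\tfrac1m(s\odot b-AX),\qquad\lambda(0)=0.\tag{2}$$

## 4 Main result

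The algorithm always interpolates.

**Lemma 1.** *Suppose that $A$ has rank $m$, with smallest singular value $\sigma_{\min}$. Then trajectories exist on $[0,\infty)$. Each one satisfies*
$$\tfrac{d}{dt}F(X)=-\sum_i\sqrt{X_i^2+\beta^2}\,G_i^2\le-\tfrac{2\beta\sigma_{\min}^2}{m}F(X)\quad\text{for a.e. }t.\tag{3}$$
*Moreover, $\lambda(t)$ and $X(t)$ converge, and $|AX(\infty)|=b$.*

In the next two theorems, $o(1)$ refers to $n\to\infty$ and is uniform once $\gamma_0$ is fixed.

**Theorem 2.** *There are absolute constants $p,\nu_0>0$ such that, for each $\gamma_0\in(0,\frac12)$, the following holds for some $c,C>0$. Let Assumption 1 hold with*
$$\nu\le\nu_0,\qquad\sigma\ge1/\log n,\qquad k^3\log^pn\le m\le n^c.\tag{4}$$
*Let $\beta=n^{-1-\gamma}$ with $\gamma_0\le\gamma\le1-\gamma_0$, and put $t_*=\sqrt{2\gamma m\log n}/\sigma$. With probability $1-o(1)$, every trajectory satisfies*
$$|AX(\infty)|=b\qquad\text{and}\qquad\operatorname{dist}(X(\infty),x^\star)\le C\sigma\sqrt{\frac{k\log n}{m}},$$
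*as well as*
$$\frac1{t_*}\int_t^{t+t_*}\operatorname{dist}(X(t'),x^\star)^2\,dt'\le C\sigma^2\frac{k\log n}m\qquad\text{for all }t\ge t_*.$$

**Theorem 3.** *Fix $\gamma_0\in(0,\frac12)$, and let Assumption 1 and (4) hold with $c$ small enough. There is $c'>0$, depending only on $\gamma_0$, such that with probability $1-o(1)$:*

*(a) If $\beta\le n^{-2-\gamma_0}$, then every point $x=\beta\sinh(\theta(0)+A^T\lambda)$ with $|Ax|=b$ satisfies $\operatorname{dist}(x,x^\star)\ge c'\sigma/\log n$. This includes $X(\infty)$.*

*(b) If $\beta\ge n^{-1+\gamma_0}$, then $\sup_t\|X(t)-X(0)\|_2=o(1)$. Hence $\operatorname{dist}(X(t),x^\star)\ge(1-\|x^\star\|_\infty^2)^{1/2}-o(1)$ for all $t$.*

**Optimality of the rate.** In the first model of Section 2.2, the data are a function of the data in sparse linear regression. For $k\ge2$, the Fano bound $\varsigma\sqrt{k\log(n/k)/m}$ for that problem [13] therefore applies, using a packing with one large coordinate held fixed. It matches Theorem 2, because $\sigma=O(\varsigma)$ and $k\le n^c$. For Gaussian intensity noise of a fixed level, the minimax rate has the same order in $k,m,n$ [7].

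**Role of the mirror map parameter.** Part (a) of Theorem 3 uses only the representation $\theta=\theta(0)+A^T\lambda$ with a one-sparse $\theta(0)$. It therefore also applies to any interpolating limit of the quartic-loss algorithms in [21, 23]. For the values of $\beta$ used there, such a limit does not have the minimax rate.

**Remark 1 (On the sample size).** A polynomial gap between $m$ and $n$ is necessary, as in linear regression [11]. Every interpolator has error at least $\|\varepsilon\|_2/\|A\|$, which is of order $\sigma\sqrt{m/n}$. The minimax rate thus requires $n\gtrsim m^2/(k\log n)$. We have not optimized $c$. Our condition $m\gtrsim k^3$ is stronger than the condition $m\gtrsim k^2$ for early stopping in [23], but we need no lower bound on the non-zero entries.

## 5 Connection with the square-root Lasso

This section interprets the result and is not used in the proofs. Split $X=W+Z$, where $W$ holds the large coordinates and $Z$ the tiny ones. Averaging over the columns of $A$ gives
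$$AZ\approx\beta n\,e^{\|\lambda\|_2^2/2}\,\lambda .$$
Since $\beta n=n^{-\gamma}$, the tiny coordinates have no effect until $\|\lambda\|_2$ is close to $\sqrt{2\gamma\log n}$. A slight further increase lets them fit the whole residual. So $\|\lambda\|_2$ settles near this value, whatever the noise level.

At the limit, $AZ$ is the residual $s\odot b-AW$. By (2),
$$\frac{A^T(s\odot b-AW)}{\|s\odot b-AW\|_2}\approx\frac{\theta-\theta(0)}{\sqrt{2\gamma\log n}} .$$
Large coordinates have $\theta_i\approx(1+\gamma)\log n\cdot\operatorname{sign}(W_i)$. Apart from the coordinate $i_0$, these are the optimality conditions of the square-root Lasso [4] with threshold
$$\frac{1+\gamma}{2\sqrt\gamma}\sqrt{2\log n}.$$
For $\gamma<1$ this exceeds the noise threshold $\sqrt{2\log n}$. The margin disappears at $\gamma=1$, which explains the transition at $\beta=n^{-2}$.

## 6 Conclusion

Hypentropy mirror descent can fit noisy phaseless data exactly and still estimate a sparse signal at the minimax rate. In the regime (4), this happens when $\beta$ lies between $n^{-2}$ and $n^{-1}$, and neither exponent can be improved. We leave open whether the upper bound extends to the quartic loss, to discrete time, or to sample sizes between $k^2$ and $k^3$.

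# Appendix

Appendix A proves Lemma 1, and Appendix B states three supporting lemmas. Appendices C and D prove Theorems 2 and 3. Appendix E proves the supporting lemmas.

Throughout, $n$ is large and $\ell=\log n$. Constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on $\gamma_0$. The notation $\widetilde O$ hides a power of $\ell$ whose exponent is absolute and independent of $p$ and of the constant $p_1$ introduced below. We take $p$ large enough that $\widetilde O((k^3/m)^{1/4})=o(1)$.

On $\mathbb R^m$ we use $\langle u,u'\rangle_m=u^Tu'/m$ and its norm $\|\cdot\|_m$. Define
$$s^\star=\operatorname{sign}(v),\qquad\xi=s^\star\odot b-v,\qquad\delta=\sigma\sqrt{k\ell/m},\qquad N(h)=\|h\|_2+\frac{\|h\|_1}{\ell\sqrt k}.$$
With $g$ an independent standard Gaussian, let $\Omega(\rho)=\mathbb E\big[b_1|\rho v_1+\sqrt{1-\rho^2}\,g|\big]$.

## A Proof of Lemma 1

Let $u=AX$. Since $\dot u_j=0$ almost everywhere on $\{u_j=0\}$, we have $\frac d{dt}F(X)=\langle G,\dot X\rangle$ almost everywhere. This remains true if $s_j$ may take any value in $[-1,1]$ when $u_j=0$.

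Now $\dot X=-DG$ with $D=\operatorname{diag}(\sqrt{X_i^2+\beta^2})$, and $\|u-s\odot b\|_2^2=2mF$. This gives (3). Hence $F$ decays exponentially and $\dot\lambda$ is integrable. Every trajectory therefore stays in a fixed compact set and converges to an interpolator.

It remains to prove local existence, for which we follow [6]. Take Euler polygons for $\dot X=-DG$ with signs in $\{\pm1\}$ and step size tending to zero. Along a subsequence, the polygons converge uniformly and their gradients $G^{(l)}$ converge weakly in $L^2$. The limit solves (1), with $s_j\in[-1,1]$ at kinks.

For any valid choice of signs at $x$,
$$F(x')\le F(x)+\langle G,x'-x\rangle+\tfrac12\|A(x'-x)\|_m^2.$$
Summing over the steps and using the chain rule for the limit gives $\limsup\int\langle G^{(l)},DG^{(l)}\rangle\le\int\langle G,DG\rangle$. So the gradients converge strongly. Since $A^T$ is injective, so do the vectors $s^{(l)}\odot b$. Thus $s_j\in\{\pm1\}$ almost everywhere when $b_j\ne0$. When $b_j=0$, the value of $s_j$ does not affect (1). ∎

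## B Supporting lemmas for Theorem 2

Put
$$\gamma_1=\tfrac12(1-\sqrt\gamma)^2,\qquad\tau=(2\sqrt\gamma+\gamma_1)\ell,\qquad\lambda_*=\sqrt{2\gamma\ell}.$$
Then
$$\beta e^\tau=n^{-\gamma_1},\qquad t_*\delta=\sqrt{2\gamma k}\,\ell,\qquad t_*\sigma\sqrt{2\ell/m}=2\sqrt\gamma\,\ell,\qquad\sqrt m\le t_*=\widetilde O(\sqrt m).$$
We first choose $\omega\in(0,10^{-3}]$ small in terms of $\gamma_0$, and then $c$ small in terms of $\gamma_0$ and $\omega$.

Let $[y]_\tau$ denote $y$ clipped to $[-\tau,\tau]$, and let $w(y)=\beta(\sinh y-\sinh[y]_\tau)$. We split $X=W+Z$ with
$$W=w(\theta),\qquad Z=\beta\sinh[\theta]_\tau .$$
Each of the following lemmas holds with probability $1-o(1)$.

**Lemma 4.** *For all $\lambda$ with $\|\lambda\|_2\le(1+\omega)\lambda_*$, and $\theta=\theta(0)+A^T\lambda$,*
$$AZ=\kappa\lambda+\zeta,\qquad\text{where }\kappa=n^{-\gamma}e^{\|\lambda\|_2^2/2}\text{ and }\|\zeta\|_2,\|Z\|_2\le m^{-3}.$$

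Call a pair $(x,s)$ *admissible* if $x$ is supported on $S$, $0.1\le\|x\|_2\le10$, $s\in\{\pm1\}^m$, and $s_jA_j^Tx\ge-m^{-2}$ for all $j$.

**Lemma 5.**

*(a) All $|A_{ji}|$, $|v_j|$ and $b_j$ are $O(\sqrt\ell)$. The difference $\|\xi\|_m-\sigma$, the differences $R_i-\Omega(x_i^\star)$ and the entries of $A^TA/m-I$ are $\widetilde O(m^{-1/2})$. Consequently $\langle Ah,Ah'\rangle_m=\langle h,h'\rangle+o(1)N(h)N(h')$ for all $h,h'$.*

*(b) $|\langle a_i,\xi\rangle_m|$ is at most $(1+\omega)\sigma\sqrt{2\ell/m}$ for $i\notin S$, and at most $4\sigma\sqrt{\ell/m}$ for $i\in S$.*

*(c) Let $(x,s)$ be admissible, $r=\|x\|_2$ and $\rho=\langle x,x^\star\rangle/r$. Up to errors $\widetilde O(\sqrt{k/m})=o(1/k)$,*
$$\|Ax\|_m^2=r^2,\qquad\langle Ax,v\rangle_m=r\rho,\qquad\langle s\odot b,Ax\rangle_m=r\Omega(\rho),$$
*and, if $|\rho|<1$, $\langle s\odot b,v\rangle_m=\rho\Omega(\rho)+(1-\rho^2)\Omega'(\rho)$.*

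*(d) If $s$ and $s'$ belong to admissible pairs and $i\notin S$, then*
$$|\langle a_i,(s-s')\odot b\rangle_m|\le\widetilde O(\sqrt{k/m})\,\|(s-s')\odot b\|_m.$$

The last lemma bounds the effect of wrong signs, in the spirit of the local analysis in [24]. For $J\subseteq\{1,\dots,m\}$, define
$$\operatorname{wt}(J)=\sup_{N(h)\le1}\frac1m\sum_{j\in J}b_j(1+|A_j^Th|).$$
If $|\Delta_j|\le2b_j\mathbf 1\{j\in J\}$ for all $j$, then
$$\|\Delta\|_1/m\le2\operatorname{wt}(J),\qquad|\langle\Delta,Ah\rangle_m|\le2\operatorname{wt}(J)N(h).\tag{5}$$

**Lemma 6.** *Let $P_j(d)=b_jd^2/(d^2+v_j^2)$ and $Q_j(d)=b_jd^2/(d^2+b_j^2)$. For all $d\in[\delta,\frac12]$ and $N(h)\le1$, with absolute constants,*
$$\frac1m\sum_jP_j(d)(1+|A_j^Th|)^3\lesssim\nu d+d^2\log^3\tfrac1d+\tfrac\delta\ell,$$
$$\frac1m\sum_jQ_j(d)(1+|A_j^Th|)^3\lesssim d^2\log^3\tfrac1d+\tfrac\delta\ell .$$
*Moreover, let $J(h)=\{j:\min(|v_j|,b_j)\le\delta+3|A_j^Th|\}$. There is an absolute $c_1\in(0,\frac14)$ such that*
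$$\operatorname{wt}(J(h))\le(\delta+N(h))/100\qquad\text{whenever }N(h)\le c_1.\tag{6}$$

## C Proof of Theorem 2

We work on the events of Lemmas 4–6. The rest of the argument is deterministic.

**The initial point.** The Hermite expansion gives $\Omega=\Omega_0+\Omega_1$, where
$$\Omega_0(\rho)=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).$$
The function $\Omega_1$ is an even power series, and by Cauchy–Schwarz the absolute values of its coefficients sum to at most $\sigma$. Since $2\rho/\pi\le\Omega_0'(\rho)\le\rho$ on $[0,1]$, for small $\nu_0$ we have
$$0.6\le\Omega\le1.1,\qquad\rho^2/4\le\Omega(\rho)-\Omega(0)\le\rho^2.\tag{7}$$
Some entry of $x^\star$ has modulus at least $k^{-1/2}$. Lemma 5(a) therefore gives $\Omega(x^\star_{i_0})-\Omega(0)\ge1/(5k)$, so $i_0\in S$. The lemmas are unchanged when $x^\star$ is replaced by $-x^\star$, so we may assume $x^\star_{i_0}>0$.

**The potential.** Put
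$$h=W-x^\star,\qquad\Delta=(s-s^\star)\odot b,\qquad f=Ah+\zeta,\qquad q=\kappa/m.$$
While Lemma 4 applies, we have $AX=v+f+\kappa\lambda$, and (2) becomes
$$\dot\lambda=\tfrac1m(\xi+\Delta-f)-q\lambda.\tag{8}$$
Choose $\theta_i^\star$ with $w(\theta_i^\star)=x_i^\star$, and define
$$\mathcal E=\sum_i\int_{\theta_i^\star}^{\theta_i}(w(y)-x_i^\star)\,dy .$$
This is a Bregman divergence that ignores $Z$. Since $\dot{\mathcal E}=\langle\dot\theta,h\rangle$,
$$\dot{\mathcal E}=-\|Ah\|_m^2+\langle\xi+\Delta-\zeta,Ah\rangle_m-q\langle\theta-\theta(0),h\rangle.\tag{9}$$
At all times considered below we have $\|W\|_\infty\le10$, and hence $\|\theta\|_\infty,\|\theta^\star\|_\infty\le3\ell$. Using $0\le w'\le|w|+1$, we get
$$\|h\|_2^2/22\le\mathcal E\le6\ell\|h\|_1.\tag{10}$$

Let $T_1=(1-2\omega)t_*$. Let $T'\le T_1$ be the largest time such that, on $[0,T']$,
$$\|\lambda\|_2\le(1-\omega)\lambda_*,\qquad\max_{i\notin S}|\theta_i|\le\tau,\qquad0.1\le\|W\|_2\le10.\tag{11}$$
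These bounds are strict at $t=0$. On $[0,T']$, the vector $W$ is supported on $S$ and $\kappa\le n^{-\gamma\omega}$. Hence $\|AZ\|_2\le2m^{-3}$ and $(W,s)$ is admissible. Stages (i) and (ii) show that the bounds (11) remain strict, so that $T'=T_1$.

### Stage (i): warm-up

Let $r=\|W\|_2$ and $\rho=\langle W,x^\star\rangle/r$. By Lemma 5(c),
$$2F(X)=\|b\|_m^2+(r-\Omega(\rho))^2-\Omega(\rho)^2+o(1/k).\tag{12}$$
At time zero, $r=\Omega(\rho)+o(1/k)$. Since $F$ decreases, (12) yields
$$r^2-2r\Omega(\rho)\le-\tfrac14,\qquad\Omega(\rho)\ge\Omega(x^\star_{i_0})-o(1/k).$$
By (7) and continuity, $0.11\le r\le2.2$ and $\rho\ge1/(3\sqrt k)$.

Fix a small absolute constant $c_2$. We have $\langle G,W\rangle=r(r-\Omega(\rho))+o(1)$. By Cauchy–Schwarz and (3),
$$\langle G,W\rangle^2\le\|W\|_1\sum_i|W_i|G_i^2\le-3\sqrt k\,\tfrac d{dt}F(X).$$
Since $F(X(0))=O(1)$, the times at which $|r-\Omega(\rho)|>c_2/4$ have total length $O(\sqrt k)$.

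Let $T_0$ be the first time at which both $\rho\ge1-c_2$ and $|r-\Omega(\rho)|\le c_2/4$. Set $T_0=T'$ if there is no such time in $[0,T']$. For $\nu_0$ small in terms of $c_2$, we have $\Omega'(\rho)\ge\rho/2$ on $[0,1-c_2]$. So at times before $T_0$ with $|r-\Omega(\rho)|\le c_2/4$,
$$\tfrac d{dt}\langle\theta,x^\star\rangle=(\Omega(\rho)-r)\rho+(1-\rho^2)\Omega'(\rho)+o(1/k)\ge\frac{c_2}{13\sqrt k}.$$
At all other times this derivative is $O(1)$. Since $|\langle\theta,x^\star\rangle|\le3\ell\sqrt k$, we conclude that $T_0\lesssim k\ell=o(t_*)$.

If $T_0<T'$, then (12) and the monotonicity of $F$ give
$$(r-\Omega(\rho))^2+1-\Omega(\rho)^2=O(c_2+\sigma)\quad\text{on }[T_0,T'].$$
Because $1-\Omega_0(\rho)\ge(1-\rho^2)/\pi$, it follows that $\|h\|_2^2=O(c_2+\sigma)$, with an absolute constant. We choose $c_2$ and $\nu_0$ so that $N(h)\le2\|h\|_2\le c_1$ on this interval.

### Stage (ii): fitting the signal

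If $s_j\ne s_j^\star$ at a time $t\le T'$, then
$$|v_j|\le|A_j^Th|+2m^{-3},\tag{13}$$
so $j\in J(h)$. On $[T_0,T']$, we combine (9) with Lemma 5(a,b), (5), (6) and (10) to get
$$\dot{\mathcal E}\le-\tfrac12\|h\|_2^2+C\delta^2\le-\frac{\mathcal E^2}{72k\ell^2}+C\delta^2.$$
Comparison with the corresponding Riccati equation gives, for $0<t\le T'-T_0$,
$$\mathcal E(T_0+t)\lesssim k\ell^2/t+\ell\sqrt k\,\delta\lesssim k\ell^2/t .$$
Integrating the first differential inequality then gives $\int_{T_0+t}^{T'}\|h\|_2^2\lesssim k\ell^2/t$. Applying Cauchy–Schwarz on $O(\ell)$ dyadic intervals, we obtain $\int_{T_0}^{T'}\|h\|_2=\widetilde O(\sqrt k)$.

By (5) and (6), the same bound holds for $\int_{T_0}^{T'}\|\Delta\|_1/m$. It also holds for $\int_{T_0}^{T'}\|\Delta\|_m^2$, because $\|\Delta\|_\infty\lesssim\sqrt\ell$. Adding the warm-up, and using $k\le(km)^{1/4}$,
$$\int_0^{T'}\big(\|h\|_2+\|\Delta\|_1/m\big)=\widetilde O(k),\qquad\int_0^{T'}\|\Delta\|_m=\widetilde O((km)^{1/4}).\tag{14}$$
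Lemma 5(a,d) now shows that, for $i\notin S$,
$$\int_0^{T'}|\langle a_i,\Delta-f\rangle_m|=\widetilde O((k^3/m)^{1/4})=o(1).\tag{15}$$

The last term of (8) is negligible on $[0,T']$. Integrating (8) and using Lemma 5(a,b), we get
$$\|\lambda\|_2\le(1-2\omega)\lambda_*+o(1),\qquad\max_{i\notin S}|\theta_i|\le2(1+\omega)\sqrt\gamma\,\ell+o(1)<\tau.$$
Hence $T'=T_1$. Since $k\ell^2/t_*\lesssim t_*\delta^2$, we have also shown that
$$\mathcal E(T_1)+\int_{\omega t_*}^{T_1}\|h\|_2^2\lesssim t_*\delta^2.\tag{16}$$

**The exceptional measurements.** Let $\eta=\ell^{p_1}k/\sqrt m$, where $p_1$ is a large absolute constant. We take $p$ large enough that $\eta^2\ell^3\le\delta$. Define
$$\chi_j^2=\frac1{t_*}\int_{\omega t_*}^{T_1}(A_j^Th)^2,\qquad\varphi_j=\frac1{t_*}\int_0^{T_1}|A_j^Th|,$$
$$J_*=\{j:|v_j|\le\delta+100\chi_j\}\cup\{j:b_j\le\eta+100\varphi_j\}.$$
For $j\in J_*$ we have
$$b_j\lesssim P_j(\delta)(1+\chi_j^2/\delta^2)+Q_j(\eta)(1+\varphi_j^2/\eta^2).$$
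By (16), $\chi_j^2/\delta^2$ is an integral of $(A_j^Th/N(h))^2$ against a measure of mass $O(1)$ that does not depend on $j$. By (14) and Jensen's inequality, $\varphi_j^2/\eta^2$ is bounded by such an integral. Hölder's inequality and Lemma 6 therefore give
$$\operatorname{wt}(J_*)\lesssim\delta+\eta^2\ell^3\lesssim\delta.\tag{17}$$

### Stage (iii): fitting the noise

From now on, $W$ need not be supported on $S$. Define
$$K(t,t')=e^{-\int_{t'}^tq},\qquad\alpha(t)=\int_0^tK(t,t')\,dt',\qquad\mu=q\alpha .$$
For a function $y$ of time, let $\bar y(t)=\alpha(t)^{-1}\int_0^tK(t,t')y(t')\,dt'$. Then $\dot\alpha=1-\mu$, and (8) gives
$$\lambda=\tfrac\alpha m(\xi+\bar\Delta-\bar f).\tag{18}$$
Let $\pi_j$ be the average of $\mathbf 1\{s_j\ne s_j^\star\}$ in this sense. Then $\bar\Delta_j=-2s_j^\star b_j\pi_j$, so
$$s_j^\star A_j^TX=(1-\mu)|v_j|+\mu(1-2\pi_j)b_j+s_j^\star(f_j-\mu\bar f_j).\tag{19}$$
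Thus, once $\mu$ is near one, each sign tends to follow the weighted majority of its past values.

Let $H(t)=t_*^{-1}\int_{T_1}^tK(t,t')N(h(t'))\,dt'$. Consider the conditions
$$\|\lambda\|_2\le(1+\omega)\lambda_*,\qquad\big|\|\xi+\bar\Delta-\bar f\|_m/\sigma-1\big|\le\eta/\ell^3,\qquad\max_{j\notin J_*}\pi_j\le\tfrac14,\tag{20}$$
$$N(h)\le c_1,\qquad H\le\sqrt\ell\,\delta.\tag{21}$$
They hold at $T_1$. For the second and third conditions in (20), this follows from the estimates in Steps 2 and 3, which at $t=T_1$ use only Stage (ii) and $\alpha(T_1)=(1-o(1))T_1$. We assume that (20) and (21) hold on an interval starting at $T_1$ and show that they hold strictly there. By continuity, they then hold for all $t\ge T_1$.

**Step 1: The size of the penalty.** Consider the increasing function
$$M(\alpha)=\tfrac\alpha m\,n^{\gamma(\alpha^2/t_*^2-1)}.$$
By (18) and (20), $\mu=M(\alpha)e^{O(\eta/\ell^2)}$. Since $m\le n^c$, we have $M(T_1)\le\frac14$ and $M((1+\omega/2)t_*)\ge2$. The equation $\dot\alpha=1-\mu$ prevents $M(\alpha)$ from exceeding $e^{O(\eta/\ell^2)}$. Hence
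$$1-3\omega\le\alpha/t_*\le1+\omega/2,\qquad\mu\le1+\eta/\ell,\qquad q\le2/t_*.$$
By (18), the first condition in (20) is strict.

While $M\le\frac12$, we have $\dot\alpha\ge\frac13$. While $M\le1-\omega$, we have $\dot\alpha\ge\omega/2$. Also $(\log M)'\ge\gamma\ell/t_*$. So $M$ reaches $1-\omega$ before $T_2=T_1+12\omega t_*$ and never falls below this level again. Consequently
$$\mu\ge1-2\omega,\qquad1/q\le(1+4\omega)t_*\qquad\text{for }t\ge T_2.\tag{22}$$

**Step 2: The signs.** Let $j\notin J_*$. Since $|A_j^Th|\lesssim\ell^{3/2}\sqrt k\,N(h)$, condition (21) gives
$$\overline{|f_j|}\le2\varphi_j+\widetilde O(k/\sqrt m)\le b_j/50.\tag{23}$$
We also have $(\mu-1)|v_j|\le b_j/50$ and $\pi_j\le\frac14$. By (19), a wrong sign at $j$ then forces $\min(|v_j|,b_j)\le3|f_j|$, so $j\in J(h)$. For $t\ge T_2$, it forces the stronger bound $b_j\le3|f_j|$.

By (13) and Markov's inequality, the sign of $j$ is wrong for a total time of at most $(\omega+1/2500)t_*$ during $[0,T_1]$. The interval $[T_1,T_2]$ has length $12\omega t_*$. By (23), later times contribute at most $3/50$ to $\pi_j$. Thus $\pi_j\le1/10$.

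We have shown that $\Delta$ is supported on $J_*\cup J(h)$. By (5), (6) and (17), for every $h'$,
$$\|\Delta\|_1/m\le C\delta+N(h)/50,\qquad|\langle\Delta,Ah'\rangle_m|\le\big(C\delta+N(h)/50\big)N(h').\tag{24}$$

**Step 3: The averaged residual.** By (14), (21) and (24), both $\|\bar\Delta\|_1/m$ and $\|\bar f\|_m$ are $\widetilde O(k/\sqrt m)$. Moreover,
$$\big|\|\xi+\bar\Delta\|_m^2-\|\xi\|_m^2\big|\lesssim\sqrt\ell\,\|\bar\Delta\|_1/m.$$
Since $\sigma\ge1/\ell$, the left side of the second condition in (20) is $\widetilde O(k/\sqrt m)$. That condition is therefore strict when $p_1$ is large.

**Step 4: Approximate sparsity.** For $i\notin S$, we have $\theta_i(0)=0$ and $\theta_ih_i\ge\tau|h_i|$. By Lemma 5(b), for small $\omega$ and every $0\le T\le(1+4\omega)t_*$,
$$\langle\theta-\theta(0),h\rangle-T\langle\xi,Ah\rangle_m\ge\tfrac12\gamma_1\ell\|h\|_1-C\ell\sqrt k\,\|h\|_2.\tag{25}$$
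Take $T=\alpha(t)$. By (18), the left side equals
$$\int_0^tK(t,t')\,\langle\Delta(t')-f(t'),Ah(t)\rangle_m\,dt'.$$
The part over $[0,T_1]$ is $\langle V,h(t)\rangle$, where
$$V=K(t,T_1)\big(\theta(T_1)-\theta(0)-\alpha(T_1)A^T\xi/m\big).$$
The entries of $V$ are $O(\ell)$ on $S$, and by (15) they are $o(1)$ off $S$. By (24) and Lemma 5(a), the part over $[T_1,t]$ is $O(t_*(\delta+H)N(h))$. Dividing (25) by $\ell$ gives
$$\|h\|_1\lesssim\sqrt k\,(1+H/\delta)N(h).\tag{26}$$
Together with (21), this implies $N(h)\le2\|h\|_2$.

**Step 5: The error.** By (9), (24) and Lemma 5(a),
$$\dot{\mathcal E}\le-0.8\|h\|_2^2+C\delta\|h\|_2+\big[\langle\xi,Ah\rangle_m-q\langle\theta-\theta(0),h\rangle\big].$$
The bracket is $O(\ell\|h\|_1/t_*)$, which by (26) is $O((\delta+H)\|h\|_2)$.

On $[T_1,T_2]$, put $I(t)=\int_{T_1}^t\|h\|_2^2$. Cauchy–Schwarz gives $H^2\le I/t_*$, so
$$\tfrac d{dt}(\mathcal E+I/2)\le C\delta^2+CI/t_*.$$
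Grönwall's inequality and (16) give $\mathcal E+I\lesssim t_*\delta^2$ on this interval.

For $t\ge T_2$, (22) allows us to bound the bracket by applying (25) with $T=1/q$. Using (10), we get, for a constant $c_3>0$,
$$\dot{\mathcal E}\le-\tfrac12\|h\|_2^2-c_3\mathcal E/t_*+C\delta^2 .$$
It follows that, throughout the interval on which (20) and (21) hold,
$$\mathcal E\lesssim t_*\delta^2,\qquad\int_{\mathcal I}\|h\|_2^2\lesssim t_*\delta^2\quad\text{for each subinterval }\mathcal I\text{ of length at most }t_*.\tag{27}$$
By (22), $K(t,t')\lesssim e^{-(t-t')/(2t_*)}$, so (27) gives $H\lesssim\delta$. By (10), $\|h\|_2^2\lesssim t_*\delta^2=o(1)$. Both conditions in (21) are thus strict.

Hence (27) holds on $[T_1,\infty)$. Since $\|Z\|_2\le m^{-3}\le\delta$, this is the time-averaged bound of the theorem. By Lemma 1, $X(t)$ converges to an interpolator. Letting $t\to\infty$ gives the bound on $X(\infty)$. ∎

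## D Proof of Theorem 3

We use the relative Vapnik–Chervonenkis inequality [5, Section 5.1] in the following form. Take at most $n$ i.i.d. points and a class of sets of VC dimension $d_0\ge1$. With probability $1-o(1)$, every set in the class satisfies
$$\tfrac12\,\mathbb E[\text{count}]-Cd_0\ell\le\text{count}\le2\,\mathbb E[\text{count}]+Cd_0\ell,\tag{28}$$
where the count is the number of points in the set.

**(a)** Let $\mathsf n(y)=\#\{i:|a_i^T\lambda|\ge y\}$, and let $\bar{\mathsf n}(y)=n\,\mathbb P(\|\lambda\|_2|g|\ge y)$. Then (28) holds for all $\lambda$ and $y$, with additive term $L=Cm\ell$.

Suppose $\lambda\ne0$, and define $y_0$ by $\bar{\mathsf n}(y_0)=8L$. The ratio $z_0=y_0/\|\lambda\|_2$ does not depend on $\lambda$ and is at most $\sqrt{2\ell}$. The set $U=\{i\ne i_0:|a_i^T\lambda|\ge y_0\}$ has between $2L$ and $17L$ elements. Hence
$$\|x_U\|_1\ge2L\beta\sinh y_0,\qquad\sum_{i\notin U\cup\{i_0\}}|x_i|\le3\beta\int_0^{y_0}\bar{\mathsf n}(y)\cosh y\,dy.\tag{29}$$
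The Gaussian hazard rate at $z\ge0$ is at most $z+1$. So for $y\le y_0$,
$$\bar{\mathsf n}(y)\le8L\exp\big((y_0-y)\,z_0(z_0+1)/y_0\big).$$

Put $y_1=(2+\gamma_0/2)\ell$. If $y_0\ge y_1$, then $z_0(z_0+1)/y_0$ is bounded by a constant smaller than one. The upper bound in (29) is then $O(L\beta e^{y_0})=O(\|x_U\|_1)$. That upper bound increases with $\|\lambda\|_2$, so if $y_0<y_1$ it is $O(L\beta e^{y_1})=O(1)$.

In both cases $\|x\|_1\lesssim\|x_{U\cup\{i_0\}}\|_1+1$. This also holds for $\lambda=0$, with $U$ empty. For $h=x\pm x^\star$, it follows that
$$\|h\|_1\lesssim\sqrt{m\ell}\,\|h\|_2+\sqrt k.$$

With probability $1-o(1)$, every submatrix of $A$ with $\lceil m/\ell\rceil$ columns has norm $O(\sqrt m)$. Splitting $h$ into blocks of decreasing magnitude gives $\|Ah\|_m\lesssim\|h\|_2+\sqrt{\ell/m}\,\|h\|_1$. On the other hand, $|Ax|=b$ implies $\|Ah\|_m\ge\|\varepsilon\|_m\ge\sigma/2$. Therefore
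$$\sigma\lesssim\ell\|h\|_2+\sqrt{k\ell/m},$$
and the last term is $o(\sigma)$.

**(b)** With probability $1-o(1)$, the singular values of $A$ lie in $[\sqrt n/2,2\sqrt n]$ and its columns have norm $O(\sqrt m)$. Since $F$ decreases, $\|AX\|_m=O(1)$. Hence
$$\tfrac14\beta n\|\lambda\|_2^2\le\langle\theta-\theta(0),X-X(0)\rangle=\langle\lambda,A(X-X(0))\rangle\lesssim\sqrt m\,\|\lambda\|_2.$$
So $\|\lambda\|_2\lesssim\sqrt m/(\beta n)$ and $\|\theta-\theta(0)\|_\infty\lesssim m/(\beta n)=o(1)$. Consequently
$$\|X-X(0)\|_2\lesssim|\theta_{i_0}-\theta_{i_0}(0)|+\beta\|A^T\lambda\|_2\lesssim\frac m{\beta n}+\sqrt{\frac mn}=o(1).$$
The last claim holds because $X(0)$ has one non-zero entry. ∎

## E Proof of supporting lemmas

**Proof of Lemma 4.** Omitting $\theta(0)$ changes one entry of $Z$ by at most $2n^{-\gamma_1}$. This is negligible for small $c$, so we take $Z_i=\beta\sinh[a_i^T\lambda]_\tau$. Note that $\kappa\le n^{3\omega}\le n^{\gamma_1/2}$.

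Fix $\lambda$ and put $r=\|\lambda\|_2$. Gaussian integration by parts and a change of measure give
$$\mathbb E[AZ]=\beta n\,\mathbb E[\cosh(rg)\mathbf 1\{|rg|<\tau\}]\,\lambda=\kappa\lambda\,\mathbb P(|r^2+rg|<\tau).$$
For small $\omega$, we have $\tau-r^2\ge\gamma_1\ell$ and $r^2\le3\ell$. The probability is then at least $1-2n^{-\gamma_1^2/6}$. Taking $3\omega\le\gamma_1^2/12$ and $c$ small gives $\|\mathbb E[AZ]-\kappa\lambda\|_2\le m^{-3}/4$.

Since $|Z_i|\le\min\{n^{-\gamma_1},\beta\cosh(a_i^T\lambda)\}$, for every integer $l\ge2$ we have
$$\sum_i\mathbb E|A_{ji}Z_i|^l\le n^{-\gamma_1(l-1)}\kappa\,\mathbb E|g+\lambda_j|^l\le n^{-\gamma_1(l-1)}\kappa\,l!\,(C\sqrt\ell)^l.$$
By Bernstein's inequality, $(AZ)_j$ is within $n^{-\gamma_1/5}$ of its mean except with probability $2\exp(-n^{\gamma_1/10}/(C\ell))$. The same holds for $\|Z\|_1$, whose mean is at most $\kappa$.

Take a union bound over $j$ and over an $n^{-2}$-net of the ball, which has $e^{O(m\ell)}$ points. When $\|A\|\le2\sqrt n$, the functions $AZ$, $\|Z\|_1$ and $\kappa\lambda$ are $O(n)$-Lipschitz in $\lambda$, so the bounds extend to the whole ball. Finally, $\|Z\|_2^2\le n^{-\gamma_1}\|Z\|_1\lesssim n^{-\gamma_1/2}$. Both claims follow for small $c$. ∎

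**Proof of Lemma 5.** Part (a) follows from sub-Gaussian tail bounds, Bernstein's inequality and a union bound. Its last claim uses $\|h\|_1\le\ell\sqrt k\,N(h)$.

For (b), write $a_i=x_i^\star v+a_i'$. The vector $a_i'$ is independent of $(v,b)$ and has i.i.d. centered Gaussian entries of variance at most one. A union bound gives $\max_i|\langle a_i',\xi\rangle_m|\le(1+\omega)\sigma\sqrt{2\ell/m}$. The variable $v_j\xi_j=|v_j|\varepsilon_j$ is centered. Splitting according to whether $v_j^2\le\sqrt\ell$, and using $\sigma\ge1/\ell$, shows that its variance is at most $2\sigma^2\sqrt\ell$. Chebyshev's inequality gives $|\langle v,\xi\rangle_m|\le\sigma\sqrt{\ell/m}$ with probability $1-o(1)$.

The first two claims of (c) follow from the bound $\|A_S^TA_S/m-I\|\lesssim\sqrt{k\ell/m}$, where $A_S$ consists of the columns in $S$.

Next, apply (28) to slabs in $\mathbb R^S$. It shows that, for every admissible $(x,s)$, only $O(k\ell)$ rows satisfy $|A_j^Tx|\le m^{-2}$. So $s$ differs from $\operatorname{sign}(Ax)$ in $O(k\ell)$ places, and replacing one by the other in (c) costs $\widetilde O(k/m)$. After this replacement, the remaining two quantities have means $r\Omega(\rho)$ and its derivative in the direction $x^\star$, as stated.

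The first of them concentrates uniformly by Bernstein's inequality on a $1/m$-net. The second is an empirical process over a VC-subgraph class of dimension $O(k)$ with envelope $b_j|v_j|$. Its expected supremum is $O(\sqrt{k/m})$ by [15, Theorems 2.6.7 and 2.14.1], and Markov's inequality completes (c).

For (d), the vector $\operatorname{sign}(Ax)$ takes $e^{O(k\ell)}$ values as $x$ ranges over $\mathbb R^S$. So there are $e^{O(k\ell^2)}$ admissible sign vectors, and they are determined by $A_S$. For $i\notin S$, the column $a_i$ is independent of $(A_S,b)$. A Gaussian tail bound and a union bound over $s,s',i$ finish the proof. ∎

**Proof of Lemma 6.** The weights increase with $d$, by a factor of at most four when $d$ doubles. It therefore suffices to consider $O(\ell)$ dyadic values of $d$.

Since $\mathbb E[b_j\mid v_j]\le\nu+2|v_j|$, integration against the Gaussian density gives
$$\mathbb E[P_j(d)(1+|v_j|)^3]\lesssim\nu d+d^2\log(1/d).$$
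Next, $Q_j(d)\le\min\{d,d^2/b_j\}\mathbf 1\{b_j>0\}$. The last condition of Assumption 1 therefore gives $\mathbb EQ_j(d)\lesssim d^2\log(1/d)$. Splitting at $|v_j|=3\sqrt{\log(1/d)}$ yields
$$\mathbb E[Q_j(d)(1+|v_j|)^3]\lesssim d^2\log^3(1/d).$$
We truncate $|v_j|$ and $b_j$ at $C\sqrt\ell$ and apply Bernstein's inequality. The corresponding empirical means are then at most twice these expectations plus $\widetilde O(1/m)$.

Let $\varpi_j$ denote either $P_j(d)$ or $Q_j(d)$, and condition on $(v,b)$. Write $A_j^Th=v_j\langle x^\star,h\rangle+A_j^T\Pi h$, where $\Pi$ is the projection orthogonal to $x^\star$. The set $\{\Pi h:N(h)\le1\}$ has radius at most one and Gaussian width $\widetilde O(\sqrt k)$. Chevet's inequality and Gaussian concentration [17] give
$$\sup_{N(h)\le1}\Big(\sum_j\varpi_j|A_j^T\Pi h|^3\Big)^{1/3}\lesssim\Big(\sum_j\varpi_j\Big)^{1/3}+\widetilde O(\sqrt k)\max_j\varpi_j^{1/3}.$$
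We have $\varpi_j\le b_j\lesssim\sqrt\ell$ and $\widetilde O(k^{3/2}/m)\le\delta/\ell$. This proves the first two bounds.

Finally, put $d=\delta+N(h)$. For $j\in J(h)$,
$$b_j\lesssim(P_j(d)+Q_j(d))\,(1+|A_j^Th|/d)^2.$$
Hölder's inequality and the first two bounds give
$$\operatorname{wt}(J(h))\lesssim d\,\big(\nu+d\log^3(1/d)+1/\ell\big),$$
with an absolute constant. This is at most $d/100$ when $c_1$ and $\nu_0$ are small enough. ∎
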